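# The Pareto Frontier of the Two-Player Kidney Exchange Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the two-player kidney exchange game with pairwise exchanges, each player maximizes the number of her patients who receive a kidney. Pure equilibria with the maximum number of transplants always exist, but they can divide the transplants in different ways. Carvalho, Lodi, Pedroso and Viana gave an algorithm that selects one of them and asked for a characterization of the whole Pareto frontier. We give an exact one. The frontier is a segment without gaps whose width is at most one third of the smaller utility in the selected equilibrium, and all such segments occur. We then show that, contrary to a claim of these authors, the selected equilibrium need not be the fairest, and that finding the fairest is NP-hard. Their algorithm has ratio exactly $3/4$ for maximizing either a given player's utility or the smaller utility over the frontier. We achieve $(2+\sqrt2)/4\approx0.854$ in polynomial time. Any larger constant is NP-hard to achieve under the Unique Games Conjecture, of which a proof appeared in a 2026 preprint.

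## 1 Introduction

A kidney patient whose willing donor is incompatible can still be transplanted by swapping donors with another patient in the same situation. If only swaps between two patient-donor pairs are allowed, a plan of exchanges is a matching in the graph of mutual compatibilities [11]. When two hospitals or countries merge their pools, the choice of matching determines both the total number of transplants and each participant's share.

**Multi-Agent Kidney Exchange.** No strategyproof mechanism always returns a maximum matching, even for two hospitals; see Ashlagi et al. [1]. Carvalho, Lodi, Pedroso and Viana [4] proposed a decentralized alternative, the two-player kidney exchange game (2-KEG). Each player chooses her internal exchanges, and an independent agent then performs as many exchanges as possible between the remaining pairs of the two players.

They proved that every pure Nash equilibrium is weakly dominated by a *social welfare equilibrium* (SWE), that is, a pure equilibrium whose outcome is a maximum matching. The utility vectors of the SWEs therefore form the Pareto frontier of the pure equilibria. They also computed in polynomial time a SWE with the fewest external exchanges, which we call *canonical*. Theorem 5.9 of [4] states that it minimizes the difference between the players' utilities. Section 6 of [4] leaves the characterization of the frontier open.

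Carvalho and Lodi [3] later studied the game with more players and with weighted transplants, and showed that weights make equilibria hard to verify. Smeulders, Blom and Spieksma [14] proved that a single agent's problem of choosing which pairs to withhold is $\Sigma_2^p$-complete with three-way exchanges, and polynomial with pairwise exchanges. Without equilibrium constraints, a maximum matching closest to a target division can be found in polynomial time [2]. To our knowledge, neither the shape of the frontier of 2-KEG nor its approximability has been determined.

**Our Contributions.** Throughout, there are two players, exchanges are pairwise and unweighted, and equilibria are pure. Let $(a^*,b^*)$ be the canonical utilities, whose sum is necessarily even. We prove that the possible frontiers are exactly the sets

$$\{(a^*+j,\;b^*-j):\ j\in\mathbb Z,\ -d_B\le j\le d_A\},$$

where $d_A,d_B$ are nonnegative integers with $3(d_A+d_B)\le\min\{a^*,b^*\}$. This answers the question of [4].

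Next we ask how well one can select an equilibrium. A nine-node example refutes Theorem 5.9 of [4]. Unless P = NP, no polynomial algorithm has the property claimed there, because minimizing the difference of utilities over the SWEs is NP-hard.

The canonical equilibrium gives each player at least $3/4$ of her utility in any other SWE, and this is tight. We compute in polynomial time a list of SWEs that approximates every point of the frontier, in both coordinates, within the factor

$$\rho=\frac{2+\sqrt2}{4}.$$

A reduction from Unique Games shows that $\rho$ is optimal, already on bipartite graphs. Only this last result uses the Unique Games Conjecture [7], which is proved in the preprint [10].

**Organization of the Paper.** Section 2 fixes notation and proves basic facts about best reactions. Section 3 characterizes the frontier. Section 4 gives the approximation algorithm, and Section 5 the lower bounds. Section 6 concludes.

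## 2 Definitions and preliminaries

An instance is a simple graph $G=(V,E)$ whose nodes are partitioned into $V^A$ and $V^B$. The *internal* edges $E^A$ and $E^B$ lie inside $V^A$ and $V^B$, respectively. The remaining edges $E^I$ are *external*. For a matching $M$, write $M^A,M^B,M^I$ for its three parts and $V(M)$ for the nodes it covers. Put

$$u_A(M)=2|M^A|+|M^I|,\qquad u_B(M)=2|M^B|+|M^I|,\qquad \iota(M)=|M^A|+|M^B|.$$

If $M$ has the maximum size $\nu$, then

$$u_A(M)=\nu+|M^A|-|M^B|,\qquad u_A(M)+u_B(M)=2\nu. \tag{2.1}$$

The value of player $B$'s best reaction to $M^A$ is

$$\beta(M)=\max\{u_B(N): N\text{ is a matching with }N^A=M^A\},$$

and it is found by solving a weighted matching problem [4, Lemma 2.2]. We identify a SWE with a maximum matching $M$ that satisfies $u_B(M)=\beta(M)$ and the symmetric condition for $A$. The *frontier* is the set of vectors $(u_A(M),u_B(M))$ over all SWEs $M$. We write $a_{\min},a_{\max},b_{\min}$ for the corresponding extreme utilities. Every statement below also holds with the players exchanged.

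A *switch* of $M$ is an $M$-alternating cycle, or an $M$-alternating path of even length (possibly zero) that starts at an $M$-unmatched node. We write it as

$$P=(v_0,s_1,v_1,\dots,s_k,v_k),\qquad s_iv_i\in M,$$

with $v_k=v_0$ for a cycle. The symmetric difference $M\oplus P$ is a matching of the same size as $M$. If $M$ and $N$ are maximum matchings, every component of $M\oplus N$ is a switch of $M$.

A *$B$-path* is a switch that is a path, starts in $V^B$, has no edge in $E^A$, and satisfies $v_i\in V^B$ for all $i<k$. It is *neutral* if $v_k\in V^B$ and *improving* if $v_k\in V^A$. The next lemma is a quantitative form of [4, Theorem 4.2] for maximum matchings.

**Lemma 2.1** *Let $M$ be a maximum matching.*

*i. Applying a $B$-path preserves $M^A$ and $\beta$. It preserves $u_B$ and $\iota$ if the path is neutral, and increases both by one if it is improving.*

*ii. $M$ has $\beta(M)-u_B(M)$ node-disjoint improving $B$-paths, computable in polynomial time. Hence $\beta(M)$ is attained by a maximum matching that covers no $M$-unmatched node of $V^A$.*

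**Proof.** Part i follows from (2.1). For part ii, let $N$ attain $\beta(M)$. Then $M\oplus N$ has no edge in $E^A$. As $M$ has no augmenting path, a component that increases $u_B$ is an even path from an $M$-unmatched node of $V^B$ to a node of $V^A$, and it increases $u_B$ by one. There are at least $\beta(M)-u_B(M)$ such components. Cut each at its first $v_i\in V^A$. Applying the resulting paths gives the last assertion. □

Thus a maximum matching is a SWE exactly when neither player has an improving path.

**Lemma 2.2** *Given a maximum matching $M$, one can compute in polynomial time a SWE $M'$ with $u_B(M')\le\beta(M)$ and $\iota(M')\ge\iota(M)$.*

**Proof.** Apply improving paths of either player until none is left. Each increases $\iota$, so there are at most $\nu$ steps. It suffices to show that an improving $A$-path $(v_0,s_1,\dots,v_k)$ does not increase $\beta$.

For $U\subseteq V^A$, let $\varphi(U)$ be the largest value of $u_B$ over the matchings on $V^B\cup U$ that avoid $E^A$. This function is monotone. Put $U(N)=V^A\setminus V(N^A)$. If a maximum matching $N$ leaves $v\in V^A$ unmatched, Lemma 2.1 gives

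$$\beta(N)=\varphi(U(N))=\varphi(U(N)\setminus\{v\}).$$

Let $M_i$ result from applying the path up to $v_i$, so that $v_i$ is $M_i$-unmatched. Consider $1\le i<k$. If $s_i\in V^B$, then $U(M_i)=U(M_{i-1})$. If $s_i\in V^A$, then $U(M_i)\setminus\{v_i\}=U(M_{i-1})\setminus\{v_{i-1}\}$. In both cases $\beta$ is unchanged. In the last step $v_k\in V^B$ and $s_k\in V^A$, so $U(M_k)\subseteq U(M_{k-1})$. □

In particular,

$$b_{\min}=\min\{\beta(M): M\text{ is a maximum matching}\}. \tag{2.2}$$

A maximum matching is *canonical* if it maximizes $\iota$ among maximum matchings. By Lemma 2.1 it is a SWE. The canonical matchings are the possible outputs of Algorithm 5.0.2 of [4].

**Lemma 2.3** *If $C$ is canonical and $N$ is a maximum matching, then $|N^A|\le|C^A|$ and $|N^B|\le|C^B|$.*

**Proof.** Suppose that applying one component of $C\oplus N$ changes $|C^A|$ by $\Delta_A$ and $|C^B|$ by $\Delta_B$. Then $\Delta_A+\Delta_B\le0$. A switch changes $u_A$ by at most one, so (2.1) gives $|\Delta_A-\Delta_B|\le1$. Both integers are therefore nonpositive. Sum over the components. □

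Hence all canonical matchings have the same utilities $(a^*,b^*)$, as was shown in [4].

Let $D$ be the set of nodes left unmatched by some maximum matching, and let $S$ be the set of their neighbors outside $D$. We call the components of $G[D]$ *cells*. A matching of a cell is *near-perfect* if it misses exactly one of its nodes.

**Theorem 2.4 (Gallai–Edmonds; see [9])** *Each node of a cell is missed by some near-perfect matching of that cell. A matching of $G$ is maximum if and only if it consists of a near-perfect matching of each cell, a matching of all of $S$ into distinct cells, and a perfect matching of $V\setminus(D\cup S)$. The decomposition is computable in polynomial time.*

**Property 2.5** *Let $M,N$ be maximum matchings. A path component of $M\oplus N$ that meets a cell $K$ contains the node that $M$ does not match inside $K$, and likewise for $N$. In particular, at most one path component meets $K$.*

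**Proof.** Take a maximal subpath inside $K$. If it is a single node, neither matching matches that node inside $K$. Otherwise each of its two ends is missed inside $K$ by one of the matchings, and each matching misses only one node of $K$. □

## 3 Characterization of the Pareto frontier

We start with the instance from which all frontiers will be built. It is a seven-node path of the kind used in the impossibility results discussed in [1], and it has the utilities of [4, Example 5.1].

**Example 3.1** Consider the path $(1,2,\dots,7)$ whose nodes belong, in order, to

$$A,\ B,\ B,\ A,\ A,\ A,\ B.$$

A maximum matching is determined by its unmatched node, which is 1, 3, 5 or 7. If it is 3, then $(3,2,1)$ is an improving $B$-path. If it is 5, then $(5,6,7)$ is an improving $A$-path. The other two matchings have no improving path:

| Matching | External edges | Utilities |
|---|---|---|
| $\{(2,3),(4,5),(6,7)\}$ | 1 | $(3,3)$ |
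| $\{(1,2),(3,4),(5,6)\}$ | 2 | $(4,2)$ |

Now add an isolated edge with both ends in $V^B$. The canonical SWE has utilities $(3,5)$, while the other SWE has utilities $(4,4)$. Minimizing the number of external exchanges therefore need not minimize the difference of utilities, and Theorem 5.9 of [4] does not hold.

### 3.1 The frontier has no gaps

We move from any SWE toward a canonical one in small steps. A long switch may create many deviations for $B$ at once. We show that it can then be shortened, in the spirit of the shortest-path arguments for matroid intersection [13].

**Lemma 3.2** *Given a SWE $M$ that is not canonical, one can compute in polynomial time a maximum matching $N'$ with $\iota(N')>\iota(M)$ and $\beta(N')\le u_B(M)+1$.*

**Proof.** Let $b=u_B(M)$, and let $\mathcal N$ be the set of maximum matchings $N$ with $N^A=M^A$ and $u_B(N)=b$. Its members have $\iota(N)=\iota(M)$ and no improving $B$-path. The set $\mathcal N$ is closed under applying neutral $B$-paths.

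For a switch $P=(v_0,s_1,\dots,v_k)$ of $N$, define the *gain* of a stretch $(v_{i-1},s_i,\dots,v_j)$ as its number of internal edges outside $N$ minus its number of internal edges in $N$. Call $(N,P)$ *useful* if $N\in\mathcal N$ and $P$ is a switch of $N$ with positive gain. If $C$ is canonical, some component of $M\oplus C$ forms a useful pair with $M$.

Given a useful pair, set $N'=N\oplus P$. If $\beta(N')\le b+1$, we are done. Assume that $\beta(N')\ge b+2$. We construct a useful pair with a shorter switch, and the lemma follows by repetition. We need two observations.

*Rerouting at $s_i$.* Suppose that $v_{i-1}s_i\notin E^A$, and that a neutral $B$-path $R$ of $N$ ends at a neighbor $y$ of $s_i$ and avoids $(s_i,\dots,v_j)$. Then $(y,s_i,\dots,v_j)$ is a switch of $N\oplus R\in\mathcal N$. Its gain is at least that of $(v_{i-1},s_i,\dots,v_j)$. Indeed, if $v_{i-1}s_i$ is internal, then $s_i\in V^B$, so $ys_i$ is internal too.

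*First contact.* Let $R$ be an improving $B$-path of $N'$ that starts outside $P$. It meets $P$, since otherwise it would be improving for $N$. No edge of $N'$ joins $P$ to the rest of the graph, so $R$ first reaches $P$ through an edge outside $N'$. The part of $R$ before that edge is a neutral $B$-path of $N$, which we call its *stem*. If the first contact is $s_i$, then $R$ continues with $s_iv_{i-1}$. This edge is thus not in $E^A$, and the stem permits rerouting at $s_i$.

**Case 1: $P$ is a cycle.** Here $u_B(N')=b$. By Lemma 2.1, $N'$ has two disjoint improving $B$-paths, and they start outside $P$. Choose the starting point and direction of $P$ so that the first contact of one of them is $s_1$.

If the first contact of the other were some $v_j$, the two stems joined through $(s_1,\dots,v_j)$ would form an $N$-augmenting path. It is therefore some $s_j$ with $j\ge2$. One of the stretches $(v_0,\dots,v_{j-1})$ and $(v_{j-1},\dots,v_k)$ has positive gain. Rerouting it gives a shorter useful pair.

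**Case 2: $P$ is a path.** With brackets denoting indicators,

$$\beta(N')-u_B(N')\ge2-[v_0\in V^B]+[v_k\in V^B].$$

The only $N'$-unmatched node of $P$ is $v_k$. Thus at least $2-[v_0\in V^B]$ disjoint improving $B$-paths of $N'$ start outside $P$. None has first contact $v_i$, because its stem followed by $(v_i,s_i,\dots,v_0)$ would be $N$-augmenting.

Suppose that $(v_{i-1},\dots,v_k)$ can be rerouted at some $s_i$ with $i\ge2$. Then either the rerouted stretch or the switch $(v_0,\dots,v_{i-1})$ of $N$ gives a shorter useful pair.

We may therefore assume that all the first contacts equal $s_1$. By disjointness there is only one path $R$, and so $v_0\in V^B$. After $s_1$, this path visits $v_0$ and must continue. It meets $P$ again, since otherwise its part starting at $v_0$ would be an improving $B$-path of $N$. Let $x$ be the next node of $R$ on $P$, and let $R_0$ be the part of $R$ from $v_0$ to the predecessor of $x$. As with a stem, $R_0$ is a neutral $B$-path of $N$.

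If $x=v_i$, then $i\ge1$. The stem of $R$, followed by $(s_1,\dots,v_i)$ and by $R_0$ reversed, is then an $N$-augmenting path, which is impossible. Hence $x=s_i$ with $i\ge2$. The next edge of $R$ is $s_iv_{i-1}\notin E^A$, so $R_0$ permits rerouting at $s_i$. This again gives a shorter useful pair. □

**Theorem 3.3** *Given a SWE $M$, one can compute in polynomial time, for every integer $b$ between $u_B(M)$ and $b^*$, a SWE in which player $B$ has utility $b$.*

**Proof.** By symmetry, assume that $u_B(M)\le b^*$. Apply Lemma 3.2 and then Lemma 2.2, and repeat until the SWE is canonical. Each round increases $\iota$, so there are at most $\nu$ rounds. In each round $u_B$ increases by at most one, and its final value is $b^*$. Every intermediate integer is therefore visited. □

### 3.2 The width of the frontier

**Theorem 3.4** *Every instance satisfies $3(a_{\max}-a_{\min})\le\min\{a^*,b^*\}$.*

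**Proof.** Let $L$ and $H$ be SWEs attaining $a_{\min}$ and $a_{\max}$, and let $C$ be canonical. Put $d=a_{\max}-a_{\min}$ and $d_A=a_{\max}-a^*$. We exhibit $3d+d_A$ distinct $H$-matched nodes of $V^A$. This gives $a^*\ge3d$, and the bound on $b^*$ is symmetric.

For $M\in\{L,C\}$, the set $M\oplus H$ has at least $a_{\max}-u_A(M)$ path components $(v_0,s_1,\dots,v_k)$ with $v_0\in V^A$, $v_k\in V^B$ and $s_iv_i\in M$. On such a path, let $i$ be the largest index with $v_{i-1}\in V^A$. Then

$$v_{i-1},s_i\in V^A,\qquad v_i\in V^B. \tag{3.1}$$

Indeed, if $s_i\in V^B$, then $(v_k,s_k,\dots,s_i,v_{i-1})$ is an improving $B$-path of $H$.

Choose $d$ such paths in $L\oplus H$. On each of them $i\ge2$, since otherwise $(v_0,s_1,v_1)$ is an improving $A$-path of $L$. *Mark* the nodes $v_0,v_{i-1},s_i$. We have marked $3d$ nodes of $V^A$, all of them $H$-matched.

Now choose $d_A$ such paths in $C\oplus H$, and let $Q=(v_0,s_1,\dots,v_k)$ be one of them. By Lemma 2.3,

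$$0\ge|(C\oplus Q)^A|-|C^A|=\sum_{j:\,s_j\in V^A}\big([v_{j-1}\in V^A]-[v_j\in V^A]\big).$$

By (3.1), one term equals $1$, so another equals $-1$. Thus, for some $j$, we have $v_{j-1}\in V^B$, while $x=s_j$ and $y=v_j$ belong to $V^A$. If $x$ is unmarked, assign it to $Q$.

Suppose that $x$ is marked. Its edge in $H$ is external, so $x$ is the $L$-unmatched end of one of the chosen paths $P$ of $L\oplus H$. Applying $Q$ to $C$ up to $y$ leaves $y$ unmatched. Hence $x$ and $y$ are adjacent nodes of $D$ and lie in the same cell $K$.

Since $L$ misses $x$, it matches $y$ to some $z\in K$. We have $z\in V^A$, as otherwise $(x,y,z)$ is an improving $A$-path of $L$. By Property 2.5, all marked nodes of $K$ lie on $P$. The two marked nodes of $P$ other than $x$ form an edge of $H\setminus L$, whereas $yz\in L$. So one of $y,z$ is unmarked, and we assign it to $Q$. It is $H$-matched: by Property 2.5, an $H$-unmatched node of $K$ lies on $Q$, and so equals $v_k\in V^B$.

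The node assigned to $Q$ lies on $Q$ or in a cell met by $Q$. By Property 2.5, different paths receive different nodes. This gives the remaining $d_A$ nodes. □

**Theorem 3.5** *Let $F\subseteq\mathbb Z^2$ and $a^*,b^*\in\mathbb Z$. Some 2-KEG instance has frontier $F$ and canonical utilities $(a^*,b^*)$ if and only if $a^*+b^*$ is even and*

$$F=\{(a^*+j,\;b^*-j):\ j\in\mathbb Z,\ -d_B\le j\le d_A\}$$

*for integers $d_A,d_B\ge0$ with $3(d_A+d_B)\le\min\{a^*,b^*\}$.*

**Proof.** Necessity follows from (2.1) and Theorems 3.3 and 3.4.

For sufficiency, note that frontiers and canonical utilities add under disjoint unions. Take $d_A$ copies of the seven-node path of Example 3.1, and $d_B$ copies with the players exchanged. With $d=d_A+d_B$, this gives the required segment around $(3d,3d)$. The vector $(a^*-3d,b^*-3d)$ is nonnegative and has even sum. It is therefore a sum of vectors $(2,0)$, $(0,2)$ and $(1,1)$, each of which is supplied by an isolated edge. □

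**Corollary 3.6** *A canonical SWE gives each player at least $3/4$ of her utility in any SWE. The ratio $3/4$ is tight for both objectives $u_A$ and $\min\{u_A,u_B\}$.*

**Proof.** Theorem 3.4 gives $a_{\max}\le a^*+a^*/3$, and likewise for $B$. The nine-node instance of Example 3.1 attains the ratio for both objectives. □

## 4 Approximation of the Pareto frontier

Fix a canonical matching $C$ and set $c=3-2\sqrt2$. Then $\rho=1/(1+c)$ and $2\sqrt c=1-c$. Expanding $(z-h\sqrt c)^2\ge0$ gives

$$z-z^2/h\le c\,(z+h)\qquad\text{for } h>0. \tag{4.1}$$

Let $\omega(M)=|V^B|-\beta(M)$ be the number of nodes of $B$ left unmatched by her best reaction. By (2.2), finding the best SWE for $A$ amounts to maximizing $\omega$ over the maximum matchings.

### 4.1 Traps

Let $K$ be a cell and $I\subseteq E^A$ a matching inside $K$. Let $T(K,I)$ be the set of nodes missed by the near-perfect matchings $J$ of $K$ with $J^A=I$. We call $(K,I)$ a *trap* if $\emptyset\ne T(K,I)\subseteq V^B$. A maximum matching $M$ *sets* this trap if $I$ is the set of edges of $M^A$ inside $K$. For a family $\mathcal T$ of traps, let $Z(\mathcal T)$ be the set of nodes of $S$ that have a neighbor in $T(K,I)$ for some $(K,I)\in\mathcal T$.

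**Lemma 4.1** *If $\mathcal T$ is a family of traps set by a maximum matching $M$, then*

$$\omega(M)\ge|\mathcal T|-|Z(\mathcal T)\setminus V(M^A)|.$$

*If $M$ is a SWE, some such family attains equality.*

**Proof.** Let $N$ be a maximum matching with $N^A=M^A$ that attains $\beta(M)$. For each $(K,I)\in\mathcal T$, the node that $N$ misses inside $K$ belongs to $T(K,I)\subseteq V^B$. It is either $N$-unmatched or matched to a node of $Z(\mathcal T)\setminus V(M^A)$. The inequality follows.

Now let $M$ be a SWE. Every switch of $M$ that is a path, starts in $V^B$ and avoids $E^A$ is a neutral $B$-path, since otherwise it has an improving initial part. Let $X\subseteq D\cap V^B$ be the set of last nodes of these paths. Let $\mathcal T$ consist of the pairs $(K,I)$ such that $K$ meets $X$ and $I$ is the part of $M^A$ inside $K$.

Take $(K,I)\in\mathcal T$ and a neutral $B$-path ending in $K$. All its nodes $v_i$ lie in $D$. Its first node $w$ in $K$ is therefore some $v_i$, and it is the node that $M$ misses inside $K$. Let $v\in T(K,I)$, witnessed by $J$. The symmetric difference of $J$ and the part of $M$ inside $K$ contains an even alternating path from $w$ to $v$ that avoids $E^A$. Appending it at $w$ shows that $v\in X$. Hence $(K,I)$ is a trap and $T(K,I)\subseteq X$.

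A node $s\in Z(\mathcal T)\setminus V(M^A)$ is thus adjacent to the last node of a neutral $B$-path. Either that path already contains $s$, followed by its partner in $M$, or it can be extended by these two nodes. In both cases the partner lies in $X$. This accounts for $|Z(\mathcal T)\setminus V(M^A)|$ distinct cells of $\mathcal T$. A further $\omega(M)$ cells of $\mathcal T$ contain the $M$-unmatched nodes of $V^B$, which gives the reverse inequality. □

A cell is *pure* if it is contained in $V^B$, and *mixed* otherwise. A pure cell $K$ has the single trap $(K,\emptyset)$, with $T(K,\emptyset)=K$, and every maximum matching sets it. For a mixed cell $K$, let $h_K$ be the number of edges of $C$ inside $K$ that have an end in $V^A$.

**Lemma 4.2** *Let $K$ be a mixed cell that has a trap.*

*i. Every trap $(K,I)$ has $I\ne\emptyset$.*

*ii. For any linear order on $K\cap V^B$, at most $h_K$ nodes occur as the first node of $T(K,I)$ for a trap $(K,I)$. In particular, $h_K\ge1$.*

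**Proof.** i. Suppose that a near-perfect matching $J$ of $K$ avoids $E^A$ and misses $w\in V^B$. Comparing it with a near-perfect matching that misses a node of $V^A$, we obtain an even $J$-alternating path from $w$ to $V^A$. Cut it at its first $v_i\in V^A$ and apply it to $J$. The result avoids $E^A$ and misses a node of $V^A$. So $(K,\emptyset)$ is not a trap.

ii. Among the maximum matchings of $G[K\cap V^B]$, choose $J_0$ to maximize the sum of the positions of the covered nodes. Let $w$ be the first node of $T(K,I)$ for a trap $(K,I)$, witnessed by $J$. We claim that $J_0$ misses $w$.

Otherwise, follow the path of $J_0\oplus J^B$ from $w$ to its other end $w'$. If its last edge is in $J_0$, then $J$ matches $w'$ to a node $a\in V^A$. Extending the path by $w'a$ and applying it to $J$ gives $a\in T(K,I)$, a contradiction. If its last edge is in $J^B$, applying the path to $J$ gives $w'\in T(K,I)$, so $w'$ comes after $w$. Applying the path to $J_0$ covers $w'$ in place of $w$, contrary to the choice of $J_0$.

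It remains to bound the number $\delta$ of nodes of $K\cap V^B$ missed by $J_0$. A near-perfect matching of $K$ with $e$ external edges shows that $\delta\le e+1$. If $C$ has an edge of $E^A$ inside $K$, applying this to $C$ gives $\delta\le h_K$. If it has none, then $h_K\ge|K\cap V^A|-1$. By part i, a matching that witnesses a trap has $e\le|K\cap V^A|-2$, and again $\delta\le h_K$. □

### 4.2 Computation of an approximate frontier

Call a mixed cell *small* if $h_K\le5$, and *large* otherwise. A small cell has at most 11 nodes of $V^A$. Its traps and the sets $T(K,I)$ can therefore be listed by polynomially many perfect matching tests.

A *piece* of a cell $K$ is a near-perfect matching of $K$, possibly together with a *link*, which is an edge from the missed node to $S$. We build a list $\Pi_K$ of pieces, counting the absence of a link as one choice of link.

- For each cell $K$ and each choice of link, include one unlabeled piece with that link.
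- For each trap $(K,I)$ of a small cell and each choice of link from $T(K,I)$, include one piece with that link whose edges of $E^A$ inside $K$ are exactly $I$. Label it $I$.

Consider the polytope

$$x\ge0,\qquad \sum_{\pi\in\Pi_K}x_\pi=1\ \ \text{for every cell }K,\qquad \sum_{\pi\text{ covers }s}x_\pi=1\ \ \text{for every }s\in S. \tag{4.2}$$

This is a bipartite assignment polytope. It is integral, and a rational point of it can be written in polynomial time as a convex combination of integral points [13]. Each integral point, completed by a fixed perfect matching of $V\setminus(D\cup S)$, gives a maximum matching of $G$.

For $s\in S$, let $m_s$ be the total weight of the pieces whose link covers $s$ and lies in $E^A$. For a small cell $K$, let $z_{K,I}$ be the total weight of its pieces labeled $I$, and put

$$z_K=\sum_I z_{K,I},\qquad t_v=\sum_{I:\,v\in T(K,I)}z_{K,I}\quad(v\in K\cap V^B).$$

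For a pure cell $K$, introduce a variable $z_K\in[0,1]$ and put $t_v=z_K$ for $v\in K$. Finally, introduce variables $t_s\in[0,1]$ for $s\in S$. Our relaxation, which is a linear program after the usual linearization, is

$$\text{maximize}\quad\sum_{K\text{ pure or small}}z_K-\sum_{s\in S}\max\{t_s-m_s,0\} \tag{4.3}$$

subject to (4.2) and to $t_s\ge t_v$ whenever $s\in S$ is adjacent to a node $v\in V^B$ of a pure or small cell.

**Algorithm 4.2.1** Computation of an approximate frontier

**Input:** a 2-KEG instance $G$. **Output:** a list of SWEs.

1. Compute a canonical matching $C$.
2. Solve (4.3) and decompose $x$ into integral points of (4.2).
3. Among the resulting matchings, take one with the smallest $\beta$ and apply Lemma 2.2 to it.
4. Let $M^+$ be the better for $A$ of this SWE and $C$.
5. Use Theorem 3.3 to list a SWE for each value of $u_A$ from $a^*$ to $u_A(M^+)$.
6. Repeat steps 2 to 5 with the players exchanged, and return both lists.

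**Lemma 4.3** *Some matching $M$ considered in step 3 satisfies $\beta(M)\le b_{\min}+c\,a^*$.*

**Proof.** Let $\Lambda$ be the optimal value of (4.3). Take a SWE $H$ attaining $b_{\min}$ and a family $\mathcal T$ that gives equality in Lemma 4.1. In every cell select a piece with the same link as $H$. In the small cells of $\mathcal T$ use the piece labeled by the trap, and elsewhere use the unlabeled one. For pure cells, let $z_K$ indicate membership in $\mathcal T$, and let $t_s$ indicate membership in $Z(\mathcal T)$. This solution is feasible, and its value is $\omega(H)$ minus the number of large cells of $\mathcal T$. Since $6c>1$,

$$\Lambda\ge\omega(H)-c\sum_{K\text{ large}}h_K. \tag{4.4}$$

Now take the optimal solution of step 2. Draw an integral point from the decomposition of $x$, and let $M$ be its matching. Independently, draw a threshold $\lambda$ uniformly from $(0,1]$. Redefine $\mathcal T$ as the family consisting of

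- the traps of the pure cells with $z_K\ge\lambda$, and
- the traps $(K,I)$ of small cells for which the selected piece is labeled $I$ and $t_v\ge\lambda$ for all $v\in T(K,I)$.

All these traps are set by $M$, and every $s\in Z(\mathcal T)$ has $t_s\ge\lambda$. We compare the expectation of the bound in Lemma 4.1 with (4.3), term by term.

A pure cell contributes a trap with probability $z_K$, so it causes no loss. Neither does a small cell without traps.

For a small cell with a trap, order $K\cap V^B$ by nondecreasing $t_v$. Let $q_w$ be the sum of $z_{K,I}$ over the traps for which $w$ is the first node of $T(K,I)$. Then $q_w\le t_w$ and $\sum_wq_w=z_K$. By Lemma 4.2, at most $h_K$ of the $q_w$ are nonzero. The cell contributes a trap with probability

$$\sum_w q_wt_w\ge\sum_wq_w^2\ge z_K^2/h_K.$$

By (4.1), its loss is at most $c(z_K+h_K)$.

A node $s\in S$ lies in $Z(\mathcal T)\setminus V(M^A)$ with probability at most $t_s(1-m_s)$. Its loss is at most

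$$t_s(1-m_s)-\max\{t_s-m_s,0\}=\min\{t_s,m_s\}-t_sm_s\le m_s-m_s^2.$$

This is zero for $s\in V^B$, and by (4.1) it is at most $c(m_s+1)$ for $s\in V^A$.

Adding the losses and using (4.4),

$$\omega(H)-\mathbb E\,\omega(M)\le c\Big(\sum_{K\text{ mixed}}h_K+|S\cap V^A|\Big)+c\Big(\sum_{K\text{ small}}z_K+\sum_{s\in S}m_s\Big).$$

The first bracket counts distinct edges of $C$ with an end in $V^A$, so it is at most $|C^A|+|C^I|$. By Lemma 4.2(i), the second is at most $\mathbb E|M^A|$, which is at most $|C^A|$ by Lemma 2.3. The right-hand side is therefore at most $c(2|C^A|+|C^I|)=c\,a^*$. The left-hand side equals $\mathbb E\,\beta(M)-b_{\min}$. □

**Theorem 4.4** *Algorithm 4.2.1 runs in polynomial time. For every SWE $H$, its output contains a SWE $M$ with*

$$u_A(M)\ge\rho\,u_A(H)\qquad\text{and}\qquad u_B(M)\ge\rho\,u_B(H).$$

*In particular, the maximum of $u_A$ and the maximum of $\min\{u_A,u_B\}$ over the SWEs can each be approximated within $\rho$.*

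**Proof.** Each step is polynomial. Lemmas 2.2 and 4.3 give

$$u_A(M^+)\ge a_{\max}-c\,a^*\ge a_{\max}-c\,u_A(M^+),$$

so $u_A(M^+)\ge\rho\,a_{\max}$. By symmetry, assume that $u_A(H)\ge a^*$. If $u_A(H)\le u_A(M^+)$, the list contains a SWE with the utilities of $H$. Otherwise $u_B(M^+)>u_B(H)$, and we take a listed SWE with the utilities of $M^+$. □

## 5 Limits of equilibrium selection

### 5.1 Hardness of the fairest equilibrium

A *selection instance* is a bipartite graph $\Gamma$ with sides $L$ and $W$, a partition of $L$ into groups $L_u$, and integer quotas $0\le k_u\le|L_u|$. A *selection* is a set $U\subseteq L$ with $|U\cap L_u|=k_u$ for all $u$. For $U\subseteq L$, let $r(U)$ be the size of a maximum matching between $U$ and $W$. Let $r_{\min}$ be the minimum of $r$ over the selections.

**Lemma 5.1** *From a selection instance one can construct in polynomial time a bipartite 2-KEG instance with $a_{\max}=2|L|-r_{\min}$, in which every SWE satisfies $u_A\le u_B$.*

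**Proof.** Start from $\Gamma$, giving $L$ to $A$ and $W$ to $B$. For each group, add $|L_u|-k_u$ *filler* nodes of $A$, adjacent to all of $L_u$. Let $k=\sum_uk_u$. For $i=1,\dots,k$, add a path $(x_i,y_i,z_i)$ with $x_i\in V^A$ and $y_i,z_i\in V^B$, and join $z_i$ to all of $L$.

The graph is bipartite, and one side is $L\cup\{y_1,\dots,y_k\}$. Given a selection $U$, we can cover this side by matching $L\setminus U$ to the fillers, $U$ to the nodes $z_i$, and each $y_i$ to $x_i$. Hence $\nu=|L|+k$.

For any maximum matching $M$, the set $U=L\setminus V(M^A)$ contains a selection, and we have just seen that every selection arises as such a set. Player $B$'s best reaction covers at most $r(U)$ nodes of $W$. It can cover that many while also using all the edges $y_iz_i$. Thus $\beta(M)=2k+r(U)$. By (2.2), $b_{\min}=2k+r_{\min}$, and so $a_{\max}=2|L|-r_{\min}$.

Finally, add $|L|$ isolated edges inside $V^B$. This preserves $a_{\max}$ and ensures that $u_B\ge2|L|\ge u_A$ in every SWE. □

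**Theorem 5.2** *It is NP-hard to compute a SWE that maximizes $u_A$, or one that minimizes $|u_A-u_B|$, even on bipartite graphs.*

**Proof.** The two tasks coincide on the instances of Lemma 5.1. Given a Vertex Cover instance, let $W$ be its node set. For each edge $vw$, create a group with quota one and two members, one adjacent only to $v$ and the other only to $w$. A selection $U$ chooses an end of every edge, and $r(U)$ is the number of distinct ends chosen. So $r_{\min}$ is the minimum size of a vertex cover. □

### 5.2 Optimality of the approximation ratio

A *unique game* is a bipartite multigraph with sides $X$ and $Y$, together with a permutation $\pi_e$ of $[m]=\{1,\dots,m\}$ for each edge $e$. A labeling $\ell$ of the nodes satisfies $e=(u,v)$, where $u\in X$, if $\pi_e(\ell(u))=\ell(v)$. The *value* of the game is the largest fraction of edges that a labeling satisfies. The Unique Games Conjecture [7] is the following statement.

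**(UG)** *For every $\eta>0$ there is an $m$ for which it is NP-hard to distinguish unique games of value at least $1-\eta$ from those of value at most $\eta$.*

One may assume that all nodes of $X$ have the same degree [8]. Statement (UG) is the main theorem of the preprint [10]. We keep it as an explicit hypothesis.

Let $\mu_\theta$ be the distribution of a subset of $[m]$ that contains each element independently with probability $\theta$, and write $\mu_\theta(f)$ for the mean of $f$. For a Boolean function $f$, put

$$\mathrm{Inf}_\theta(f)=\sum_{i=1}^m\Pr_{x\sim\mu_\theta}\big[f(x\cup\{i\})\ne f(x\setminus\{i\})\big].$$

We use two classical results. The idea of combining them to decode labels is due to Dinur and Safra [5], and Khot and Regev [8] applied it to unique games.

- **Russo's formula [12].** If $f$ is monotone, then $\frac{d}{d\theta}\mu_\theta(f)=\mathrm{Inf}_\theta(f)$.
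- **Friedgut's theorem [6]; see also [5].** For all $\tau,\gamma>0$ there is a $\kappa$ with the following property. If $\theta\in[1/2,3/4]$ and $\mathrm{Inf}_\theta(f)\le\tau$, then $f$ agrees with a Boolean function of at most $\kappa$ coordinates outside a set of $\mu_\theta$-measure at most $\gamma$.

**Lemma 5.3** *Assume (UG), and fix rationals $p,\varepsilon$ with $1/2\le p<p+\varepsilon\le3/4$ and $4\varepsilon<p-p^2$. For selection instances with $n=|L|$, it is NP-hard to distinguish*

$$r_{\min}\le(p^2+2\varepsilon)n\qquad\text{from}\qquad r_{\min}\ge(p-2\varepsilon)n.$$

**Proof.** Choose an integer $t\ge1$ with $(1-\varepsilon)^t\le\varepsilon$, and then $\gamma>0$ with $t\sqrt{7\gamma}\le\varepsilon$. Let $\kappa\ge1$ be given by Friedgut's theorem for $\tau=1/(\varepsilon\gamma)$ and $\gamma$. Apply (UG) with $\eta=\min\{\varepsilon/t,\gamma/\kappa^2\}$.

Below, $u$ is uniform in $X$, and edges at $u$ are drawn uniformly and independently. The end in $Y$ of such an edge has a distribution that we denote by $\sigma$.

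*Construction.* The nodes of the selection instance have types.

- A type in $L$ is a tuple $(u,e_1,\dots,e_t,x)$, where the $e_i=(u,v_i)$ are edges at $u$ and $x\subseteq[m]$. Its weight is its probability when $x$ is drawn independently from $\mu_p$.
- A type in $W$ is a pair $(v,y)$ with $v\in Y$ and $y\subseteq[m]$. Its weight is $p\,\sigma(v)\,\mu_{p+\varepsilon}(\{y\})$.

Nodes of these two types are adjacent if $v=v_i$ and $y\supseteq\pi_{e_i}(x)$ for some $i$. The number of nodes of each type is $n$ times its weight. The group $L_u$ consists of the nodes whose type begins with $u$, and its quota is $p|L_u|$. Since $p,\varepsilon,t,m$ are constants and the degrees in $X$ are equal, a polynomially bounded $n$ makes all these numbers integers. We have $|L|=n$ and $|W|=pn$.

*Completeness.* Suppose that $\ell$ satisfies at least a $1-\eta$ fraction of the edges. The nodes of $L$ with $\ell(u)\in x$ form a selection $U$. At most $t\eta n\le\varepsilon n$ of them involve an unsatisfied edge $e_i$. The others have neighbors only among the $p(p+\varepsilon)n$ nodes of types $(v,y)$ with $\ell(v)\in y$. Hence $r(U)\le(p^2+2\varepsilon)n$.

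*Soundness.* Suppose that the value is at most $\eta$, and let $U$ be a selection, so that $|U|=pn$. By the deficiency form of Hall's theorem [9], it suffices to prove that every $U'\subseteq U$ satisfies

$$|U'|\le|\Gamma(U')|+2\varepsilon n, \tag{5.1}$$

where $\Gamma(U')$ is its set of neighbors. This set is a union of whole types. Let $f_v(y)$ indicate that it contains the type $(v,y)$. Each $f_v$ is monotone, and

$$|\Gamma(U')|=pn\;\mathbb E_{v\sim\sigma}\,\mu_{p+\varepsilon}(f_v). \tag{5.2}$$

By Russo's formula and the mean value theorem, there is a $\theta\in[p,p+\varepsilon]$ with $\mathbb E_v\mathrm{Inf}_\theta(f_v)\le1/\varepsilon$. Call $v$ *good* if $\mathrm{Inf}_\theta(f_v)\le\tau$. By Markov's inequality, $v$ is good with probability at least $1-\gamma$. For good $v$, Friedgut's theorem gives an approximation of $f_v$ that depends on a set $J_v$ of at most $\kappa$ coordinates. For the other nodes put $J_v=\emptyset$.

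For random edges $e=(u,v)$ and $e'=(u,v')$ at a random $u$, we have

$$\Pr\big[\pi_e^{-1}(J_v)\cap\pi_{e'}^{-1}(J_{v'})\ne\emptyset\big]\le\kappa^2\eta\le\gamma. \tag{5.3}$$

To see this, label each $v$ with a random element of $J_v$. Label each $u$ with a random element of $\pi_{e'}^{-1}(J_{v'})$, for a random edge $e'$ at $u$. Use arbitrary labels when these sets are empty. The expected fraction of satisfied edges is at least the probability in (5.3) divided by $\kappa^2$.

Define $g_u(x)=\mathbb E_{e=(u,v)}f_v(\pi_e(x))$, a monotone function with values in $[0,1]$. Let $\bar g_u$ and $\zeta_u^2$ be its mean and variance under $\mu_\theta$, with $\zeta_u\ge0$. Then

$$\mathbb E_u\zeta_u^2=\mathbb E_{u,e,e'}\,\mathrm{Cov}_{\mu_\theta}\big(f_v\circ\pi_e,\;f_{v'}\circ\pi_{e'}\big).$$

With probability at least $1-3\gamma$, both $v$ and $v'$ are good and the sets in (5.3) are disjoint. The two approximations are then independent, so the covariance is at most $4\gamma$. In all cases it is at most one. Hence $\mathbb E_u\zeta_u^2\le7\gamma$, and $t\,\mathbb E_u\zeta_u\le\varepsilon$.

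A node of $U'$ of type $(u,e_1,\dots,e_t,x)$ has $f_{v_i}(\pi_{e_i}(x))=1$ for every $i$. The fraction of $L_u$ that lies in $U'$ is therefore at most

$$\mu_p(g_u^t)\le\mu_\theta(g_u^t)\le\bar g_u^{\,t}+t\zeta_u.$$

Here we used monotonicity and the fact that $z\mapsto z^t$ is $t$-Lipschitz on $[0,1]$. Because of the quota, this fraction is also at most $p$. Considering the cases $\bar g_u\ge1-\varepsilon$ and $\bar g_u<1-\varepsilon$ separately gives

$$\min\{p,\bar g_u^{\,t}\}\le p\,\bar g_u+\varepsilon.$$

Averaging over $u$, we obtain

$$\frac{|U'|}{n}\le p\,\mathbb E_v\,\mu_\theta(f_v)+2\varepsilon\le p\,\mathbb E_v\,\mu_{p+\varepsilon}(f_v)+2\varepsilon.$$

Together with (5.2), this proves (5.1). □

**Theorem 5.4** *Assume (UG). For every constant $\rho'>\rho$, it is NP-hard to approximate within $\rho'$ the maximum of $u_A$ over the SWEs of 2-KEG. The same holds for the maximum of $\min\{u_A,u_B\}$. Both statements hold on bipartite graphs.*

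**Proof.** By Lemmas 5.1 and 5.3, it is NP-hard to distinguish

$$a_{\max}\ge(2-p^2-2\varepsilon)n\qquad\text{from}\qquad a_{\max}\le(2-p+2\varepsilon)n$$

on bipartite instances in which $\min\{u_A,u_B\}=u_A$ for every SWE. As $\varepsilon\to0$ and $p\to2-\sqrt2$, the ratio of the second bound to the first tends to

$$\frac{\sqrt2}{4\sqrt2-4}=\frac{2+\sqrt2}{4}=\rho.$$

For suitable rationals $p$ and $\varepsilon$, a $\rho'$-approximation would separate the two cases. □

## 6 Conclusions

We have determined which sets occur as the Pareto frontier of the pure equilibria of 2-KEG. The frontier is a segment without gaps, and given equilibria at its two ends, an equilibrium for each of its points can be computed in polynomial time.

Finding the ends is NP-hard, and so is finding the fairest equilibrium. For maximizing a player's utility or the smaller utility, the guarantee of the canonical equilibrium can be raised from $3/4$ to $(2+\sqrt2)/4$. Given (UG), no polynomial algorithm attains a larger constant unless P = NP.

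Our proofs rely on the fact that an external exchange benefits the two players equally. With more players, the utilities also depend on how the independent agent breaks ties, and we leave the description of the frontier in that setting open.
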